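# Rewriting memories by recall

Claude

*Autonomous unpublished manuscript*

### Phase transitions in a single high-dimensional neuron

**Abstract.** A perceptron neuron with Hebbian plasticity can associate $m$ unrelated stimuli that arrive together, while staying silent to $M$ others. We ask what can happen afterwards, when stimuli arrive one at a time and plasticity is still on. An undetected stimulus causes no plastic change, so one might expect that the neuron can forget but cannot learn. We show that this expectation fails beyond a sharp threshold.

We use the model of Tyukin, Gorban, Calvo, Makarova and Makarov. Stimuli are independent and uniform in the unit ball of $\mathbb R^n$, the firing threshold is $\theta$, and the weights start at the normalized mean of the group. Presentations may be scheduled with full knowledge of the stimuli. Let $n\to\infty$ with $m$ of order $n\theta^2\to\infty$, $\lim m\theta^2<1$, and $\ln M=o(n\theta^2)$. Away from the phase boundaries, with probability tending to one, the memory is in one of three phases: i) no schedule makes the neuron detect anything new; ii) any single stimulus can be implanted, but no schedule brings in more than a bounded number; iii) the memory can be replaced by a prescribed unrelated group, of any size below an explicit bound. The first boundary is $m=2n\theta^2$. The second is an explicit curve, and the third phase disappears at $\theta\approx0.485\,n^{-1/4}$. For $\theta=o(n^{-1/4})$ we also let $M$ grow exponentially in $n\theta^2$ and find the exact exponent at which the first phase gives way to the third. It is strictly smaller than the exponent of the static memory capacity.

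**Keywords:** Neural memories · Hebbian plasticity · False memories · Reachable sets · Concentration of measure

## 1 Introduction

Some neurons in the human medial temporal lobe respond to a small group of stimuli and to almost nothing else [1]. They can acquire new associations within a few trials [2]. Memories are also known to change when they are used. Retrieval can return a consolidated memory to a labile state [3], and people who study the associates of a word often remember the word itself, although it was never shown [4].

Tyukin et al. [5] explained selectivity and rapid association by the large number $n$ of synaptic inputs. Their neuron is a perceptron whose weights follow an Oja rule [6] gated by the neuron's own response. If a known stimulus arrives together with new ones, the weights align with the mean of the group. In high dimension the neuron then detects each member separately and rejects a large background. The theory was developed further in [7, 8], and [8] notes that an overloaded association can make a cell accept wrong stimuli.

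These results describe the state that learning produces. However, the rule has no separate mode for retrieval, and every successful recall moves the weights. In this paper we ask which memories can be produced from a correctly stored one by recall alone, with no further pairing of stimuli.

To our knowledge this question has not been studied. Analyses of nonlinear Hebbian rules such as [9, 10] describe attractors of the dynamics averaged over a fixed input distribution. False memories have been attributed to semantic clustering in a fixed embedding [11], whereas our stimuli are independent. The closest work concerns the steering of learning machines. Kloft and Laskov [12] bound the displacement of a detector that updates on the points it accepts, when an attacker may manufacture those points. Liu et al. [13] study a teacher who selects examples for an iterative learner. Shumailov et al. [14] show experimentally that backdoors can be planted by selecting and reordering clean data. We share with these works the idea of steering a learner through its input schedule. Here the schedule is confined to a given random sample, and only the currently detected stimuli have any effect. In this setting we prove matching possibility and impossibility results with exact constants.

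## 2 Fundamental problems of recalling memories

Consider a neuron that detects all members of a group and no background stimulus. From now on, stimuli never overlap in time. Three questions arise.

1. *Integrity: Keeping the background out.* When does the neuron stay silent to the background under every schedule of presentations?

2. *Implanting: Acquiring one stimulus without association.* When can rehearsal of the group make the neuron detect a chosen stimulus that it has never received?

3. *Rewriting: Acquiring an entirely new memory.* When can implanting be repeated indefinitely, so that the original group is exchanged for another?

The mechanism behind the second question is the accumulation of chance overlaps. An outside stimulus has an overlap of order $n^{-1/2}$ with each member, and about half of these overlaps are positive. Rehearsing the members in proportion to their positive overlaps should raise the outsider's membrane potential to about $\sqrt{m/(2n)}$.

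The third question is harder because this manoeuvre has a price. Members that are not rehearsed fall below the threshold, and then they are unavailable for the next manoeuvre.

## 3 Formal statement of the problem

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $g_+=\max(g,0)$. For a matrix, $\|\cdot\|$ is the spectral norm. The letter $Z$ denotes a standard normal variable, $\varphi$ its density, and $\bar\Phi(u)=P(Z>u)$. "With high probability" (w.h.p.) means with probability tending to one.

### 3.1 Stimuli

The information items $x_1,\dots,x_{M+m}$ are independent and uniformly distributed in the unit ball of $\mathbb R^n$. We identify an item with its index. The *background* is $\mathcal M=\{1,\dots,M\}$ and the *group* is $\mathcal Y=\{M+1,\dots,M+m\}$.

### 3.2 Neuron and plasticity

As in [5], a neuron with weights $w$ and input $x$ has membrane potential $y=\langle w,x\rangle$ and response $f(y-\theta)$. Here $0<\theta<1$, and $f$ is locally Lipschitz, zero on $(-\infty,0]$ and positive on $(0,\infty)$. The weights obey

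$$\dot w=\alpha f(y-\theta)\,y\,(x-yw),\qquad \alpha>0. \tag{1}$$

The unit sphere is invariant under (1). We represent the state $W/\|W\|$ by the vector $W\ne0$, and say that $W$ *detects* item $i$ if

$$\langle W,x_i\rangle>\theta\|W\|.$$

The initial state is the limit of the learning phase in [5, Theorem 3]:

$$w^*=\frac{\sum_{i\in\mathcal Y}x_i}{\big\|\sum_{i\in\mathcal Y}x_i\big\|}.$$

### 3.3 Recall sessions

**Definition 1.** A *presentation* of item $j$ runs (1) with $x=x_j$ for a finite time. A *session* is a finite sequence of presentations starting from $w^*$. Its items and durations may depend on the whole sample. An *intruder* of a session is a background item that is detected at some moment of it. The memory is *sealed* if no session has an intruder.

The natural unit for group sizes is $N=n\theta^2$. Our asymptotic statements concern $n\to\infty$ with

$$N\to\infty,\qquad \frac mN\to\mu\in(0,\infty),\qquad \sigma_n:=\theta^2\sqrt n\to\sigma\in[0,\infty),\qquad \mu\sigma^2<1. \tag{2}$$

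Note that $\theta\to0$, that $\sigma_n=\theta\sqrt N=N/\sqrt n$, and that $m\theta^2\to\mu\sigma^2$.

The last condition in (2) ensures that the group is stored. More precisely, if (2) holds and $\limsup N^{-1}\ln M<1/2$, then w.h.p. $w^*$ detects exactly $\mathcal Y$ (Lemma 3(e)). The exponent $1/2$ is the small-$\theta$ form of the static capacity bound in [5, Corollary 1].

## 4 Transformation of memories in high dimensions

### 4.1 Sealed memories

For $0\le t<1/2$ and $\mu>0$, define

$$\Lambda(t)=\ln \mathrm E\,e^{tZ_+^2}=\ln\Big(\frac12+\frac1{2\sqrt{1-2t}}\Big),\qquad I(\mu)=\max_{0\le t<1/2}\,[\,t-\mu\Lambda(t)\,].$$

The function $\Lambda$ is strictly convex and $\Lambda'(0)=1/2$. Hence $I(\mu)>0$ exactly when $\mu<2$. Also $I(\mu)<1/2$, and $I(\mu)\to1/2$ as $\mu\to0$.

**Theorem 1.** *For all $1\le m\le n$, $M\ge1$ and $0<\theta<1$,*

$$P(\text{the memory is sealed})\ \ge\ \Big[1-e^{-N I(m/N)}\Big]^M. \tag{3}$$

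*In particular, under (2) the memory is sealed w.h.p. if $\limsup N^{-1}\ln M<I(\mu)$.*

Appendix B contains the proof.

*Remark 1.* A sealed memory can still lose members. Theorem 1 says that no background item can enter it.

### 4.2 Implanting a single stimulus

Estimate (3) becomes empty at $m=2n\theta^2$. Beyond this size, every background item can be implanted.

**Theorem 2.** *Assume (2), $\ln M=o(N)$ and $\mu>2$. Then w.h.p. the following holds for all $z\in\mathcal M$ simultaneously. There is a session that presents only members of $\mathcal Y$ and after which the neuron detects $z$. One sufficiently long presentation of $z$ then leaves the neuron detecting $z$ and nothing else.*

The session is constructed in Appendix C. The target is first detected before it has ever been presented.

### 4.3 Rewriting the whole memory

To repeat the manoeuvre, the neuron should admit a newcomer without losing its present members. This suggests giving a member whose overlap with the newcomer is $g/\sqrt n$ the weight $\max(u,g)$, where $u>0$ is a floor. The resulting balance is described by

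$$S(u)=\mathrm E\max(u,Z)^2,\qquad \rho(u)=\frac{u\,\bar\Phi(u)}{S(u)},\qquad \omega(u)=\frac{S(u)}{\bar\Phi(u)^2}.$$

By Lemma 4, $\omega$ increases from $2$ to $\infty$ on $[0,\infty)$. The function $\rho$ rises from $0$ to a maximum $\sigma^*$ and then falls to $0$. The maximum is attained at the unique root $u^*$ of $S(u)=2\bar\Phi(u)$, and

$$u^*\approx0.4707,\qquad \sigma^*=u^*/2\approx0.2353.$$

For $0<\sigma<\sigma^*$ let $u_-<u^*<u_+$ be the solutions of $\rho(u)=\sigma$, and put

$$\mu_\pm(\sigma)=\omega(u_\pm).$$

For $\sigma=0$ put $\mu_-(0)=2$ and $\mu_+(0)=\infty$.

**Theorem 3.** *Assume (2) and $\ln M=o(N)$.*

1. *Let $\sigma<\sigma^*$ and $\mu>\mu_-(\sigma)$. Then w.h.p. there is a session in which every background item is an intruder. Moreover, let $\mathcal T=\mathcal T_n$ be any non-random, non-empty set of indices with $\limsup|\mathcal T|/N<\mu_+(\sigma)$. Then w.h.p. there is a session after which the neuron detects exactly $\mathcal T$.*

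2. *Let $\sigma>\sigma^*$, or let $\sigma<\sigma^*$ and $\mu<\mu_-(\sigma)$. Then there is a constant $B=B(\mu,\sigma)$ such that w.h.p. every session has fewer than $B$ intruders.*

Both parts are proved in Appendix D. Part 2 covers sessions of any length, including those that sacrifice members, recover lost ones, or use earlier intruders to attract later ones. Its bound does not grow with $n$, $m$ or $M$.

Under (2) and $\ln M=o(N)$, Theorems 1–3 give the following phase diagram.

| Phase | Parameters | What recall can do, w.h.p. |
|---|---|---|
| Sealed | $\mu<2$ | admit no background item |
| Corruptible | $\mu>2$ and $\sigma>\sigma^*$; or $\sigma<\sigma^*$ and $2<\mu<\mu_-(\sigma)$ | admit any chosen item, but fewer than $B$ in total |
| Rewritable | $\sigma<\sigma^*$ and $\mu>\mu_-(\sigma)$ | admit all items in turn, or install a prescribed group |

*Remark 2.* The rewritable phase ends at $\theta=\sqrt{\sigma^*}\,n^{-1/4}\approx0.485\,n^{-1/4}$. Since $\mu\sigma^2<1$, the corruptible phase ends at $\sigma=1/\sqrt2$, that is, at $\theta\approx0.841\,n^{-1/4}$.

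### 4.4 Memory capacity under recall

When $M$ is exponential in $N$, even a group with $\mu<2$ may have a few unusually close outsiders. For low thresholds these can enlarge the group beyond the critical size, after which ordinary items can enter too.

**Theorem 4.** *Assume (2) with $\sigma=0$, and let $N^{-1}\ln M\to\lambda<1/2$. Then w.h.p. $w^*$ detects exactly $\mathcal Y$. Furthermore:*

1. *If $\lambda<I(\mu)$, the memory is sealed w.h.p.*

2. *If $\lambda>I(\mu)$, let $\mathcal T$ be any non-random, non-empty set of $O(N)$ indices. Then w.h.p. there is a session after which the neuron detects exactly $\mathcal T$.*

See Appendix E for the proof. The exponent in Theorem 1 is therefore exact when $\theta=o(n^{-1/4})$. For example, a group of size $m=N$ is stored without error among as many as $e^{0.49N}$ background items. It is sealed only up to the much smaller exponent $I(1)\approx0.065$.

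*Remark 3.* In [5] all presentations have a fixed length $\Delta T$. The impossibility results cover this case directly. Each constructed session is finite and reaches its goal with strict inequalities. For a given sample, it can therefore be approximated by repeated windows of length $\Delta T$, with the same outcome, whenever $\alpha\Delta T$ is small enough.

## 5 Discussion

Selectivity and integrity place different demands on the firing threshold. To reject the background at the end of learning, it suffices that $\theta$ exceed $\sqrt{2\ln M/n}$ by a fixed factor. To reject it throughout recall, $\theta$ must also exceed $\sqrt{m/(2n)}$. The second demand is the stronger one when $m\gg\ln M$.

None of the phase boundaries depends on $f$ or $\alpha$. By Lemma 1, these determine only the speed at which the weights move along a given path. Slower plasticity delays rewriting but does not prevent it.

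The results have several limits. They concern the best or worst schedule and say nothing about how often a random schedule produces an intruder. They assume the uniform distribution and the exact initial state $w^*$. Only (3) is a finite-$n$ estimate, and the constant $B$ is not optimized. We do not treat the phase boundaries themselves, and we do not claim that the bound $\mu_+$ on the target size is sharp. When $\sigma>0$ and $M$ is exponential in $N$, only Theorem 1 applies.

## 6 Conclusion

In the gated Hebbian neuron, a stimulus can join a memory without ever arriving together with one of its members. Chance overlaps can carry it across the threshold, given suitable rehearsal of a large enough group. In the regime (2) with $\ln M=o(n\theta^2)$, this becomes possible at $m=2n\theta^2$. A second sharp transition separates a bounded number of such events from complete replacement of the memory.

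## Appendix A. Dynamics of the weights during recall

**Lemma 1.** *Let item $j$ be presented in state $W$. If $W$ does not detect $j$, the state does not change. Otherwise the state after time $t$ is $W+a(t)x_j$, where $a$ is an increasing bijection of $[0,\infty)$. In this case $j$ stays detected and $\|W+a(t)x_j\|$ strictly increases.*

*Proof.* Solutions of (1) are unique because its right-hand side is locally Lipschitz. In the first case the right-hand side vanishes.

In the second case put $W_a=W+ax_j$, $w=W_a/\|W_a\|$ and $y=\langle w,x_j\rangle$. Then

$$\frac{dw}{da}=\frac{x_j-yw}{\|W_a\|},\qquad \frac{dy}{da}=\frac{\|x_j\|^2-y^2}{\|W_a\|}\ge0,\qquad \frac{d\|W_a\|}{da}=y>\theta .$$

Thus $w$ solves (1) if $\dot a=\alpha f(y-\theta)y\|W_a\|$. As $y$ stays in $[y(0),1]$, this speed is bounded below by a positive constant and above by a linear function of $a$. ∎

The possible moves are therefore exactly $W\mapsto W+ax_j$, with $a\ge0$ and $j$ detected by $W$. A state is *reachable* from $W$ if finitely many moves lead to it.

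**Lemma 2.** *Let $W$ detect all items of a set $U$, and let $V=\sum_{i\in U}c_ix_i$ with $c_i\ge0$.*

*(a) If $W+V$ detects all items of $U$, then it is reachable from $W$ by presenting only these items.*

*(b) If $V$ detects all items of $U$, then states with direction arbitrarily close to that of $V$ are reachable from $W$. In particular, some reachable state detects every item that $V$ detects.*

*Proof.* The vectors that detect all of $U$ form an open convex cone.

For (a), the cone contains a neighbourhood of the segment from $W$ to $W+V$. Add the vectors $c_ix_i/p$, $i\in U$, one after another, and repeat $p$ times. This path stays within distance $\sum_i c_i/p$ of the segment. For large $p$ every move is therefore allowed.

For (b), the vector $W+sV$ lies in the cone for all $s\ge0$. Apply (a) and take $s$ large. ∎

## Appendix B. Proof of Theorem 1

Let $\Pi$ be the nearest-point projection onto the convex cone generated by the group. Every unit vector $w$ in this cone satisfies $\langle w,x\rangle\le\|\Pi x\|$ for all $x$.

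Suppose that $\|\Pi x_j\|\le\theta$ for all $j\in\mathcal M$. By Lemma 1 and induction on the moves, the state never leaves the cone, and the memory is sealed. These $M$ conditions are independent given the group. Jensen's inequality therefore gives

$$P(\text{sealed})\ge(1-q)^M,\qquad q=P(\|\Pi x_1\|>\theta).$$

We estimate $q$ by the classical sign-flipping argument for random cones [15, 16]. It shows that the cone behaves on average like an orthant, whose statistical dimension is $m/2$ [17].

For $U\subset\mathcal Y$ let $\Pi_U$ be the orthogonal projection onto the span of the items in $U$. Define $m$ numbers as follows. For $i\in U$ take the coefficient of $x_i$ in $\Pi_Ux_1$. For $i\in\mathcal Y\setminus U$ take $\langle\Pi_Ux_1-x_1,x_i\rangle$. Almost surely none of them vanishes.

Let $E_U$ be the event that all $m$ numbers are positive. By the optimality conditions for projection onto a cone, almost surely exactly one $E_U$ occurs, and on it $\Pi x_1=\Pi_Ux_1$.

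Replacing $x_i$ by $-x_i$ preserves the law of the sample and the operator $\Pi_U$. It changes the sign of the $i$-th number only. Hence $E_U$ has probability $2^{-m}$ and is independent of $\|\Pi_Ux_1\|$.

Let $\xi$ be standard normal in $\mathbb R^{n+2}$. The first $n$ coordinates of $\xi/\|\xi\|$ are uniform in the ball. So $\|\Pi_Ux_1\|^2$ has the law of $\sum_{i\le|U|}\xi_i^2/\|\xi\|^2$. This ratio is independent of $\|\xi\|$, and $\mathrm E\|\xi\|^2\ge n$. By Jensen's inequality,

$$\mathrm E\,e^{tn\|\Pi_Ux_1\|^2}\le \mathrm E\,e^{t\sum_{i\le|U|}\xi_i^2}=(1-2t)^{-|U|/2}.$$

Summing over $U$ with weights $2^{-m}$ gives $\mathrm E\,e^{tn\|\Pi x_1\|^2}\le e^{m\Lambda(t)}$. Markov's inequality yields $q\le e^{-tN+m\Lambda(t)}$, and optimizing over $t$ proves (3). Under the asymptotic hypothesis, $Mq\to0$. ∎

## Appendix C. Proof of Theorem 2

From now on $g_{ij}=\sqrt n\,\langle x_i,x_j\rangle$, and we use the concentration estimates of Lemma 3 (Appendix F). For $0\le s\le K$ put

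$$\phi_s(g)=\delta+\min(s,g_+),\qquad V_s=\sum_{i\in\mathcal Y}\phi_s(g_{iz})\,x_i .$$

The vector $V_0$ represents $w^*$.

As $\delta\to0$ and $K\to\infty$, both $\mathrm E[Z\phi_K(Z)]$ and $\mathrm E\phi_K(Z)^2$ tend to $1/2$. Since $\mu>2$, we can fix $\delta,K>0$ with

$$\mu\,\mathrm E[Z\phi_K(Z)]>\big(\mu\,\mathrm E\phi_K(Z)^2\big)^{1/2}. \tag{4}$$

Since $\sigma\sqrt\mu<1$, we can also fix a step $h>0$, with $K/h$ an integer, such that

$$\delta+s>\sigma\sqrt\mu\,(\delta+s+h)\qquad\text{for all }s\ge0. \tag{5}$$

Apply Lemma 3(d) to the finitely many functions $\phi_0,\phi_h,\dots,\phi_K$. By a union bound, its conclusions hold w.h.p. for all $z\in\mathcal M$.

For $s=0,h,\dots,K-h$, the difference $V_{s+h}-V_s$ is a non-negative combination of the members with $g_{iz}>s$. These members have coefficients at least $\delta+s$ in both vectors. Both $\phi_s$ and $\phi_{s+h}$ are bounded by $\delta+s+h$. By (5) and Lemma 3(d), both vectors detect these members. Lemma 2(a) shows that $V_{s+h}$ is reachable from $V_s$.

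Thus $V_K$ is reachable by presenting members only. By (4) and Lemma 3(d), it detects $z$.

A long presentation of $z$ now brings the state arbitrarily close to $x_z/\|x_z\|$. By Lemma 3(a) with $\varepsilon=1/2$, applied to all pairs of items, all sufficiently close states detect $z$ only. ∎

## Appendix D. Proof of Theorem 3

### D.1 Part 1

Every $\nu\in(\mu_-,\mu_+)$ equals $\omega(u')$ for some $u'$ with $\rho(u')>\sigma$. The latter inequality says that $u'>\sigma\sqrt{\nu S(u')}$. Taking $u$ slightly below $u'$, we obtain

$$u>\sigma\sqrt{\nu S(u)},\qquad \nu\,\bar\Phi(u)>\sqrt{\nu S(u)}. \tag{6}$$

Fix $\mu_-<\nu_0<\nu_1<\mu_+$ with $\nu_0<\mu$ and $\nu_1>\limsup|\mathcal T|/N$. By compactness, finitely many values of $u$ suffice to satisfy (6) for all $\nu\in[\nu_0,\nu_1]$, with a uniform margin.

Let $U$ be a non-random set with $|U|/N\in[\nu_0,\nu_1]$, and let $z\notin U$. With the appropriate $u$, put

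$$V=\sum_{i\in U}\max(u,g_{iz})\,x_i .$$

Gaussian integration by parts gives $\mathrm E[Z\max(u,Z)]=\bar\Phi(u)$. By (6) and Lemma 3(d), $V$ detects $U\cup\{z\}$ except with probability $e^{-cN}$. Lemma 2(b) then gives an *admission step*: from any state that detects $U$, one can reach a state that detects $U\cup\{z\}$.

Start with a fixed subset of $\mathcal Y$ of size $\lceil\nu_0N\rceil$ as the working set $U$. It is detected by $w^*$ w.h.p. Admit the background items in turn, removing the oldest element of the working set after each admission. This uses $M$ non-random pairs $(U,z)$, so w.h.p. all steps succeed. The first claim follows.

For the second claim, start from the same working set and admit the missing elements of $\mathcal T$ in turn. After each admission, remove an element outside $\mathcal T$ if there is one. The size of the working set stays in $[\nu_0N,\nu_1N]$. So w.h.p. we reach a state that detects all of $\mathcal T$.

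Since $S(u)\ge u^2$, (6) implies $\nu_1\sigma^2<1$. Thus Lemma 3(e) applies to $\mathcal T$. Lemma 2(b) with $V=\sum_{i\in\mathcal T}x_i$ gives a state that detects exactly $\mathcal T$. ∎

### D.2 Part 2

If $\sigma=0$, then $\mu<2$ and Theorem 1 applies. Let $\sigma>0$. We first show that a fixed set of retained members can attract only boundedly many items. We then split an arbitrary session into boundedly many epochs, in each of which the retained set is almost fixed.

Define the matrix $\Gamma_{ij}=(\langle x_i,x_j\rangle-\delta_{ij})/\theta$. By Lemma 3(a) and a union bound, w.h.p.

$$\max_{i,j}|\Gamma_{ij}|=o(1). \tag{7}$$

Lemma 3(b) gives a constant $C=C(\mu)$ with the following property. For every fixed $B$, w.h.p.

$$\|\Gamma_{\mathcal Y\cup R}\|\le C\qquad\text{for all index sets }R\text{ with }|R|\le B, \tag{8}$$

where the subscript denotes a principal submatrix. The constant $C$ does not depend on $B$.

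**Step 1: A dual bound.** Let $u=u^*$ if $\sigma>\sigma^*$, and $u=u_-$ otherwise. Put

$$h(g)=\max_{b\ge1}\Big(bg-\frac{ub^2}2\Big).$$

The maximizer is $b=\max(u,g)/u$. Hence $h$ is continuous with at most quadratic growth, and

$$H:=\mathrm E\,h(Z)=\frac{2\bar\Phi(u)-S(u)}{2u}.$$

Let $\Psi(\nu)=\sigma\nu H+u/(2\sigma)$. In the first case $H=0$ and $\Psi\equiv\sigma^*/\sigma<1$. In the second case $H>0$, and substituting $\sigma=\rho(u)$ and $\mu_-=\omega(u)$ gives

$$\Psi(\mu)<\Psi(\mu_-)=\Big(1-\frac{S(u)}{2\bar\Phi(u)}\Big)+\frac{S(u)}{2\bar\Phi(u)}=1 .$$

In both cases there is $\gamma>0$ such that

$$\Psi(\nu)\le1-4\gamma\qquad\text{for }0\le\nu\le\mu. \tag{9}$$

**Step 2: Few items are exposed to any set of members.** Let $Q\subset\mathcal Y$. Call an item $j$ *exposed to $Q$* if there is a vector $\tilde a$ supported on $Q$ with

$$\tilde a_i\ge\theta\ \ (i\in Q),\qquad \|\tilde a\|^2\le1+\gamma,\qquad (\Gamma\tilde a)_j\ge1-\gamma .$$

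Let $v$ be the variance of $h(Z)$, and fix an integer $d$ with $d\gamma>\sigma(\mu\sqrt{dv}+1)$. We claim that w.h.p., for every $Q$, fewer than $d$ items are exposed to $Q$.

By Lemma 3(c) and a union bound, w.h.p. every set $D$ of $d$ items satisfies

$$\sum_{i\in\mathcal Y\setminus D}\Big|\sum_{j\in D}\big(h(g_{ij})-H\big)\Big|\le m\sqrt{dv}+N. \tag{10}$$

Suppose that all items of $D$ are exposed to the same $Q$. Fix $j\in D$ and its vector $\tilde a$, and put $b_i=\tilde a_i/\theta$. By (7), the indices in $D$ contribute $o(1)$ to $(\Gamma\tilde a)_j$. Using $b_ig_{ij}\le h(g_{ij})+ub_i^2/2$, we get

$$1-\gamma\le o(1)+\frac1{\sqrt n}\sum_{i\in Q\setminus D}b_ig_{ij}\le o(1)+\frac{u(1+\gamma)}{2\sigma_n}+\frac1{\sqrt n}\sum_{i\in Q\setminus D}h(g_{ij}).$$

Now $|Q\setminus D|/\sqrt n=\sigma_n\nu$ with $0\le\nu\le\mu+o(1)$. By (9), which also gives $u/(2\sigma)<1$, we conclude for large $n$ that

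$$\sum_{i\in Q\setminus D}\big(h(g_{ij})-H\big)\ge\gamma\sqrt n .$$

Summing over $j\in D$ and using (10) gives $d\gamma\le\sigma(\mu\sqrt{dv}+1)+o(1)$. This contradicts the choice of $d$ and proves the claim.

**Step 3: Coordinates along a session.** Fix $\eta\in(0,1/2)$ with $(1+2\eta)^2\le1+\gamma$ and $(2C+2)\eta\le\gamma$. Put

$$L=\ln\frac1\eta,\qquad \ell=\frac{\eta^2}{12C^2},\qquad p=\Big\lceil\frac L\ell\Big\rceil\frac{8C^2}{\eta^2},$$

and fix an integer $B>(\eta^{-2}+1)(d+p)$. Assume that (7), (8) and the claim of Step 2 hold, and that $n$ is large. The rest of the argument is deterministic.

By Lemma 1, a session traces a path $W=\sum_iA_ix_i$ starting at the unit vector $w^*$. Initially $A_i=0$ for background items. Each $A_i$ is non-negative and non-decreasing, and it grows only while $i$ is detected.

Parametrize the path continuously by $s=\ln\|W\|$, which we call time. Put

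$$a(s)=e^{-s}A(s),\qquad \kappa(s)=\Gamma a(s).$$

Item $j$ is detected at time $s$ if and only if

$$a_j(s)/\theta+\kappa_j(s)>1. \tag{11}$$

This gives the following rule, for any $\beta\in[0,1]$.

> **Freezing rule.** If $a_j(s_1)\le\beta\theta$ and $\kappa_j<1-\beta$ on $[s_1,s_2)$, then $A_j$ is constant on $[s_1,s_2]$.

Indeed, let $s$ be the last time in $[s_1,s_2]$ with $A_j(s)=A_j(s_1)$. If $s<s_2$, then $j$ is detected at time $s$. But $a_j(s)\le\beta\theta$, which contradicts (11).

Call $j$ *critical* at time $s$ if $\kappa_j(s)\ge1-\eta$. Every intruder is detected at some moment when $A_j=0$, and at that moment it is critical.

Suppose that the session has at least $B$ intruders. Order the items by their first critical times, breaking ties arbitrarily. Let $R$ consist of the first $B$ items, and let $s^*$ be the $B$-th of these times. From now on we consider only $[0,s^*]$.

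No item outside $R$ is critical before $s^*$. By the freezing rule with $\beta=0$, the vector $a(s)$ is supported on $J=\mathcal Y\cup R$. Since $1=\|a\|^2+\theta\langle a,\Gamma a\rangle$, (8) gives

$$\|a(s)\|^2=1+O(\theta)\le2.$$

**Step 4: Few items are helped in a bounded time.** Call $j\in J$ *helped* at time $s$ if $\kappa_j(s)\ge\eta$. Critical items of $J$ are helped. We claim that at most $p$ items are helped during any time interval of length at most $L$.

For $s\le s'\le s+\ell$ we have $a(s')\ge e^{-\ell}a(s)\ge0$ coordinatewise. Therefore

$$\|a(s')-a(s)\|^2\le2(1-e^{-\ell})+O(\theta)\le3\ell .$$

By (8), $|\kappa_j(s')-\kappa_j(s)|\le C\sqrt{3\ell}=\eta/2$ for $j\in J$. An item helped anywhere in $[s,s+\ell]$ thus has $\kappa_j(s)\ge\eta/2$.

There are at most $8C^2/\eta^2$ such items, because $\sum_{j\in J}\kappa_j(s)^2\le2C^2$. Covering the interval by $\lceil L/\ell\rceil$ pieces proves the claim.

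**Step 5: Epochs.** Let

$$Y(s)=\{i\in\mathcal Y\setminus R:\ a_i(s)>\eta\theta\}.$$

By the freezing rule with $\beta=\eta$, this set can only shrink. Divide $[0,s^*]$ into the intervals on which $\lfloor|Y(s)|/(\eta^2m)\rfloor$ is constant, and call them *epochs*. There are at most $\eta^{-2}+1$ epochs.

Fix an epoch, and let $Q$ be the largest of its sets $Y(s)$. Then $|Q\setminus Y(s)|\le\eta^2m$ throughout the epoch.

Suppose that $s$ and $s+L$ both lie in this epoch. Consider $i\in Q$ with $a_i(s)\le(1-\eta)\theta$. If $i$ is not helped on $[s,s+L]$, the freezing rule with $\beta=1-\eta$ gives $a_i(s+L)\le\eta\theta$. In that case $i\in Q\setminus Y(s+L)$. By Step 4, at most $p+\eta^2m$ elements of $Q$ therefore satisfy $a_i(s)\le(1-\eta)\theta$.

Put $\tilde a_i=\max(a_i(s),\theta)$ for $i\in Q$, and $\tilde a_i=0$ elsewhere. Let $a'$ be $a(s)$ with its coordinates in $R$ set to zero. Both vectors are supported on $\mathcal Y\setminus R$. They differ by at most $\theta$ on the elements just counted, and by at most $\eta\theta$ elsewhere. As $m\theta^2\le1$,

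$$\|\tilde a-a'\|^2\le(p+\eta^2m)\theta^2+m\eta^2\theta^2\le3\eta^2 .$$

Hence $\|\tilde a\|^2\le(1+2\eta)^2\le1+\gamma$.

Let $j\in R$ be critical at time $s$. By (7), the $B$ coordinates in $R$ contribute at most $\eta$ to $\kappa_j(s)$. By (8),

$$(\Gamma\tilde a)_j\ge(1-\eta)-\eta-2C\eta\ge1-\gamma .$$

So $j$ is exposed to $Q$. By Step 2, fewer than $d$ items of $R$ are critical at such times $s$.

The remaining times of the epoch lie in an interval of length at most $L$. By Step 4 they account for at most $p$ further items.

Every item of $R$ is critical in some epoch. Thus $B\le(\eta^{-2}+1)(d+p)$, contrary to the choice of $B$. ∎

## Appendix E. Proof of Theorem 4

The assertion about $w^*$ is Lemma 3(e), and part 1 follows from Theorem 1. For part 2 we first enlarge the group by about $3N$ exceptional items, and then use the enlarged group to admit $\mathcal T$. The exceptional items are found by exponential tilting, as in the lower bound of Cramér's theorem.

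**Constants.** Take $t$ slightly above the maximizer in the definition of $I(\mu)$. Then

$$\mu\Lambda'(t)>1,\qquad \mu\big(t\Lambda'(t)-\Lambda(t)\big)<\lambda .$$

Let $\pi$ be the law with density proportional to $e^{tg_+^2}\varphi(g)$ on $|g|\le K-1$. Let $D(\pi)$ be its relative entropy with respect to the standard normal law. As $K\to\infty$, we have $\int g_+^2\,d\pi\to\Lambda'(t)$ and $D(\pi)\to t\Lambda'(t)-\Lambda(t)$.

Put $\psi(g)=\min(K,g_+)$. We can therefore fix $K$, $\varepsilon>0$ and $\lambda'<\lambda$ such that

$$\mu\!\int\! g_+^2\,d\pi>1+2\varepsilon,\qquad 3\,\mathrm E\psi(Z)^2>1+2\varepsilon,\qquad \mu D(\pi)-3\ln P(|Z|\le K-1)<\lambda'. \tag{12}$$

**A deterministic admission step.** Call an index set $\Omega$ *tame*, with constant $K'$, if $|\Omega|\le K'N$ and every $i\in\Omega$ satisfies

$$\|x_i\|^2\ge1-\theta,\qquad \sum_{j\in\Omega\setminus\{i\}}|g_{ij}|\le K'N .$$

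If $G$ is the Gram matrix of a tame set, the absolute row sums of $G-\mathrm{Id}$ are at most $\theta+K'\sigma_n=o(1)$. By the binomial series, those of $G^{1/2}-\mathrm{Id}$ are also $o(1)$. Both matrices are symmetric, so their spectral norms are $o(1)$ as well.

Let $\Omega$ be tame, $U\subset\Omega$ and $z\in\Omega\setminus U$. Suppose that

$$\Sigma:=\sum_{i\in U}\psi(g_{iz})^2\ge(1+\varepsilon)N. \tag{13}$$

Put $V=\sum_{i\in U}(\psi(g_{iz})+\delta)x_i$ with a constant $\delta>0$. For $i\in U$ we have $\langle V,x_i\rangle\ge\delta-o(1)$, while $\theta\|V\|=O(\sigma_n)=o(1)$. Moreover,

$$\sqrt n\,\langle V,x_z\rangle\ge\Sigma-\delta K'N,\qquad \sqrt n\,\theta\|V\|\le(1+o(1))\sqrt N\big(\sqrt\Sigma+\delta\sqrt{K'N}\big).$$

If $\delta$ is small in terms of $\varepsilon$ and $K'$, then $V$ detects $U\cup\{z\}$ for large $n$. By Lemma 2(b), from any state that detects $U$ one can reach a state that detects $U\cup\{z\}$.

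**Enlarging the group.** By Lemma 3(a,c), the set $U_0=\mathcal Y$ is tame w.h.p. Choose $k=\lfloor3N\rfloor$ disjoint batches in $\mathcal M\setminus\mathcal T$, each of size $e^{(\lambda-o(1))N}$.

Given $U_{l-1}$, call an item $z$ of batch $l$ *good* if

$$\|x_z\|^2\ge1-\theta,\qquad \max_{i\in U_{l-1}}|g_{iz}|\le K,\qquad \sum_{i\in\mathcal Y}\psi(g_{iz})^2\ge(1+\varepsilon)N .$$

Form $U_l$ by adding the first good item. All sets obtained in this way are tame with a common constant.

Condition on the group and the earlier batches, and let $G$ be the Gram matrix of $U_{l-1}$. By the representation (16) below, the vector $g=(g_{iz})_{i\in U_{l-1}}$ equals $r_zG^{1/2}\zeta$, where $\zeta$ is standard normal.

We have $|r_z-1|\le n^{-1/8}$ and $\|x_z\|^2\ge1-\theta$, except with probability at most $2e^{-cn^{3/4}}+e^{-n\theta/2}$. This is $o(e^{-\lambda'N})$, since $N=o(\sqrt n)$ and $n\theta=N/\theta$. Outside this exceptional event,

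$$\|g-\zeta\|\le o(1)\|\zeta\|\quad\text{in both the maximum norm and the Euclidean norm.} \tag{14}$$

Then $z$ is good provided that $\max_i|\zeta_i|\le K-1$ and $\sum_{i\in\mathcal Y}(\zeta_i)_+^2\ge(1+2\varepsilon)N$.

To estimate the probability of these conditions, give the $m$ coordinates in $\mathcal Y$ the law $\pi$. By (12) and the law of large numbers, w.h.p. they satisfy both conditions and their log-likelihood ratio is $mD(\pi)+o(N)$. Under the normal law, they therefore satisfy both conditions with probability at least $e^{-mD(\pi)-o(N)}$. The other coordinates contribute a factor of at least $P(|Z|\le K-1)^{3N}$.

By (12), each item of the batch is good with conditional probability at least $\frac12e^{-\lambda'N}$. These events are conditionally independent. A batch thus contains no good item with probability at most $\exp(-e^{(\lambda-\lambda'-o(1))N})$.

So w.h.p. all $k$ batches succeed. Applying the admission step $k$ times gives a reachable state that detects $U_k$, and $|U_k|\ge3N$.

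**Admitting the target.** The items of $\mathcal T\setminus\mathcal Y$ are independent of everything used so far. For each such item $z$, use (14) with $U_k$ in place of $U_{l-1}$. By (12) and Bernstein's inequality, except with probability $e^{-cN}$,

$$\|\zeta\|^2\le2|U_k|,\qquad \sum_{i\in U_k}\psi(\zeta_i)^2\ge(1+2\varepsilon)N .$$

Since $\psi$ is 1-Lipschitz, (14) gives (13) for $U_k$, and hence for all its supersets not containing $z$. The Cauchy–Schwarz inequality also gives $\sum_{i\in U_k}|g_{iz}|=O(N)$.

Next fix $i\in U_k\cup\mathcal T$ and condition on $x_i$. The variables $g_{iz}$, for $z\in\mathcal T\setminus\mathcal Y$ with $z\ne i$, are independent and have Gaussian tails by (15). Their absolute values sum to $O(N)$, except with probability $e^{-cN}$.

A union bound over $O(N)$ items, together with Lemma 3(a), shows that $U_k\cup\mathcal T$ is tame w.h.p. We can therefore admit the items of $\mathcal T\setminus\mathcal Y$ one by one, keeping all earlier items. Since $|\mathcal T|\theta^2\to0$, Lemma 3(e) and Lemma 2(b) then give a state that detects exactly $\mathcal T$. ∎

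## Appendix F. Auxiliary results

We use four standard facts.

*Spherical caps.* Let $x$ be uniform in the ball and $V\ne0$ independent of $x$. Enclosing a cap in a half-ball, as in [5], gives

$$P\big(\langle V,x\rangle\ge t\|V\|\big)\le\tfrac12(1-t^2)_+^{n/2}\le\tfrac12e^{-nt^2/2},\qquad t\ge0. \tag{15}$$

*Bernstein's inequality* [18, Theorem 2.8.1]. Let $X_1,\dots,X_k$ be independent and centred, with $P(|X_i|>t)\le2e^{-t/b}$ for all $t\ge0$. Then $P(|\sum_iX_i|>t)\le2\exp(-c\min(t^2/k,t))$, where $c=c(b)>0$.

*Gaussian matrices* [19, Theorem II.13]. For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

*Gaussian representation.* As in Appendix B, we may write

$$x_i=r_i\,\xi_i/\sqrt n. \tag{16}$$

Here the pairs $(r_i,\xi_i)$ are independent, $\xi_i$ is standard normal in $\mathbb R^n$, and $n/r_i^2$ has the $\chi^2_{n+2}$ law. Under (2), Bernstein's inequality gives $P(|r_i-1|>t)\le2e^{-cnt^2}$ for $\theta\le t\le1/2$ and large $n$.

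**Lemma 3.** *Assume (2). Fix $K,\varepsilon>0$, and let $U$ be a non-random index set with $1\le|U|\le KN$. For large $n$, each of (a)–(d) fails with probability at most $e^{-cN}$. The constant $c>0$ is independent of $n$, of $U$, and of the chosen indices.*

*(a) For given $i,j$, one has $|\langle x_i,x_j\rangle-\delta_{ij}|\le\varepsilon\theta$.*

*(b) The Gram matrix $G$ of $U$ satisfies $\|G-\mathrm{Id}\|\le C\theta$, where $C$ depends only on $K$.*

*(c) Fix $d$ and a continuous function $F:\mathbb R^d\to\mathbb R$ of at most quadratic growth. Let $Z_1,\dots,Z_d$ be independent standard normal variables. For distinct $j_1,\dots,j_d\notin U$,*

$$\Big|\sum_{i\in U}F(g_{ij_1},\dots,g_{ij_d})-|U|\,\mathrm EF(Z_1,\dots,Z_d)\Big|\le\varepsilon N .$$

*(d) Fix a continuous function $\phi$ of at most linear growth, and let $z\notin U$. Put*

$$V=\sum_{i\in U}\phi(g_{iz})x_i,\qquad \nu=|U|/N,\qquad b=\big(\nu\,\mathrm E\phi(Z)^2\big)^{1/2}.$$

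*Then $V$ detects every $i\in U$ with $\phi(g_{iz})\ge\sigma b+\varepsilon$. It also detects $z$ if $\nu\,\mathrm E[Z\phi(Z)]\ge b+\varepsilon$.*

*In addition:*

*(e) Let $|U|\theta^2\le1-\varepsilon$ and $\ln M\le(1/2-\varepsilon)N$. Then w.h.p. every state sufficiently close in direction to $\sum_{i\in U}x_i$ detects exactly $U$.*

*Proof.* (a) For $i\ne j$ use (15). For $i=j$ the failure probability is $(1-\varepsilon\theta)^{n/2}\le e^{-\varepsilon N/2}$.

(b) Use (16) with $|r_i-1|\le\theta$ for all $i\in U$, and the singular value bound with $t=\sqrt N$. The matrix with columns $x_i$ then has singular values $1+O(\theta)$.

(c) Condition on $x_{j_1},\dots,x_{j_d}$ satisfying (a). The summands become i.i.d., and by (15) they have uniformly exponential tails. By (16), the argument of $F$ is $r_i$ times a centred Gaussian vector whose covariance tends to the identity. The mean of a summand therefore tends to $\mathrm EF(Z_1,\dots,Z_d)$, uniformly in the conditioning. Bernstein's inequality finishes the proof.

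(d) Let $\varepsilon'>0$ be small. By (b) and (c), except with probability $e^{-cN}$,

$$\theta\|V\|\le\sigma_n(b+\varepsilon'),\qquad \langle V,x_z\rangle\ge\sigma_n\big(\nu\,\mathrm E[Z\phi(Z)]-\varepsilon'\big).$$

This proves the assertion about $z$.

For $i\in U$, the vector $V_i=V-\phi(g_{iz})x_i$ is independent of $x_i$. By (b) and (c) its norm is $O(\sqrt N)$. So (15) gives $|\langle V_i,x_i\rangle|\le\varepsilon'\theta\|V_i\|=O(\varepsilon'\sigma_n)$. By (a), we also have $|\phi(g_{iz})|(1-\|x_i\|^2)=O(\varepsilon'\sigma_n)$.

After a union bound, $\langle V,x_i\rangle=\phi(g_{iz})+O(\varepsilon')$ for all $i\in U$. Taking $\varepsilon'$ small in terms of $\varepsilon$ proves the assertion about members.

(e) Apply the assertion about members in (d) with $\phi\equiv1$, for which $z$ plays no role. By (15), all non-members are strictly below the threshold, except with probability at most $(M+m)e^{-N/2}\to0$. Strict inequalities persist in a neighbourhood. ∎

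**Lemma 4.** *On $[0,\infty)$ the function $\omega$ increases strictly from $2$ to $\infty$. The equation $S(u)=2\bar\Phi(u)$ has a unique root $u^*$. The function $\rho$ increases strictly from $0$ to $u^*/2$ on $[0,u^*]$, and decreases strictly to $0$ on $[u^*,\infty)$.*

*Proof.* Direct integration gives

$$S(u)=u^2\big(1-\bar\Phi(u)\big)+\bar\Phi(u)+u\varphi(u),\qquad S'(u)=2u\big(1-\bar\Phi(u)\big).$$

Thus $S$ increases from $1/2$ to $\infty$, while $\bar\Phi$ decreases from $1/2$ to $0$. This proves the first two statements. The same formulas give

$$\rho'(u)=\frac{\big(\bar\Phi(u)+u\varphi(u)\big)\big(2\bar\Phi(u)-S(u)\big)}{S(u)^2}.$$

The last statement follows, since $\rho(u^*)=u^*/2$ and $\rho(u)\le1/u$. ∎
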